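\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,booktabs}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}

\theoremstyle{definition}
\newtheorem{Definition}{Definition}[section]
\theoremstyle{remark}
\newtheorem{Remark}{Remark}[section]
\theoremstyle{plain}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Corollary}[Theorem]{Corollary}
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Assumption}[Theorem]{Assumption}

\def\va{{\bm a}}\def\vg{{\bm g}}\def\vm{{\bm m}}\def\vp{{\bm p}}
\def\vq{{\bm q}}\def\vu{{\bm u}}\def\vv{{\bm v}}\def\vx{{\bm x}}
\def\vy{{\bm y}}\def\vz{{\bm z}}\def\vmu{{\bm\mu}}\def\vth{{\bm\theta}}
\def\mI{{\bm I}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cZ}{\mathcal{Z}}
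\newcommand{\cM}{\mathcal{M}}
\newcommand{\tO}{\tilde{\mathcal{O}}}
\DeclareMathOperator{\clip}{clip}
\DeclareMathOperator{\dist}{dist}

\title{Clipped Gradients with Projection and Perturbation:\\
Faster Population Rates for Differentially Private\\ Non-Convex Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A privately trained model should be nearly stationary for the data distribution, and not only for its training set. For $N$ samples in dimension $d$ under $(\epsilon,\delta)$-DP, Yang, Zhang, Chen and Liu proved that DP-SGD reduces the \emph{empirical} gradient norm to $\tO((\sqrt d/(N\epsilon))^{1/2})$, assuming generalized smoothness and an affine bound on the gradient noise. Under the same two assumptions, we give a polynomial-time algorithm whose \emph{population} gradient norm is $\tO((\sqrt d/(N\epsilon))^{1/2}+N^{-1/3})$ with high probability. If the per-sample losses are also generalized smooth, the bound becomes $\tO((\sqrt d/(N\epsilon))^{2/3}+N^{-2/5})$. This improves both exponents of the population rate $\tO((\sqrt d/(N\epsilon))^{1/2}+N^{-1/3})$ of Arora et al., which requires Lipschitz and smooth losses. It also closes the gap between the best known empirical and population rates when $d\ge N\epsilon$. The main tool is a cascade of noisy projections onto reweightings of the data, which removes the overfitting bias caused by reusing samples.
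\end{abstract}

\section{Introduction}

Differential privacy (DP) \cite{dmns} limits what a trained model can reveal about any single training record. The model is then used on new records, so the quantity of interest is the \textit{population risk}
\begin{equation}\label{eq:risk}
    f(\vx)\triangleq\E_{\xi\sim\cP}[\ell(\vx,\xi)],\qquad \vx\in\R^d,
\end{equation}
where the distribution $\cP$ is seen only through $N$ independent samples. For a non-convex loss, the usual goal is a point with small $\|\nabla f\|$.

Most analyses of DP-SGD \cite{abadi} replace \eqref{eq:risk} by the average over the training set. For that \textit{empirical risk}, Yang et al.\ \cite{yang} proved that the best iterate has expected gradient norm $\mathcal{O}\big(\sqrt[4]{d\log(1/\delta)/(N^2\epsilon^2)}\big)$. Their proof accounts for per-sample clipping, and it lets both the smoothness and the gradient noise grow with the gradient norm. If every per-sample loss is Lipschitz and smooth, variance reduction improves the empirical rate to $\tO((\sqrt d/(N\epsilon))^{2/3})$ \cite{arora,tran}.

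Population rates have lagged behind. Even for Lipschitz and smooth losses, the best high-dimensional bound we know of is the rate $\tO((\sqrt d/(N\epsilon))^{1/2}+N^{-1/3})$ of Arora et al.\ \cite{arora}, which is still the benchmark in recent work \cite{liutalwar,xu}. The difficulty is that the empirical rates use each sample many times. The iterates then depend on the samples, and the averaged gradient is a \emph{biased} estimate of $\nabla f$. There are two standard remedies. Using each sample once leaves small batches, which need more noise. Strengthening privacy until it prevents overfitting \cite{dfhprr,bnsssu} requires $\epsilon$ to be as small as the target accuracy. Both lose a polynomial factor.

We allow the samples to be overfitted and correct the bias afterwards. Let $\vg^{(1)},\dots,\vg^{(n)}$ be the clipped gradients of a block of data, at a point chosen $(\epsilon,\delta)$-privately. We show that their population mean lies within about $n^{-1/2}$ of the set of reweighted averages
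\begin{equation}\label{eq:zonotope-intro}
    \cZ=\Big\{\frac1n\sum_{i=1}^n w_i\vg^{(i)}:\ e^{-\epsilon}\le w_i\le e^{\epsilon}\Big\}.
\end{equation}
A second block can locate the right point of $\cZ$. It can afford more noise than the first, because projecting onto $\cZ$ removes most of that noise in any dimension. The second block is therefore more private and less overfitted. A third block corrects the second, and so on. The projections are cheap in privacy, since projecting onto $\cZ$ has sensitivity $\mathcal{O}(1/n)$, just as averaging does.

The paper makes the following contributions.
\begin{itemize}
    \item Under the two assumptions of \cite{yang}, we obtain their rate for the population gradient, up to an additive sampling term $\tO(N^{-1/3})$. The guarantee holds with high probability for one returned point (Theorem~\ref{thm:main}).
    \item With generalized smooth per-sample losses, we obtain the population rate $\tO((\sqrt d/(N\epsilon))^{2/3}+N^{-2/5})$ (Theorem~\ref{thm:vr}). Both terms improve on \cite{arora}, and the losses need not be Lipschitz.
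    \item We privately estimate the population means of $K$ adaptively chosen bounded $\R^d$-valued queries, to Euclidean error $\alpha$, from $\tO(\sqrt{Kd}/(\alpha\epsilon)+\sqrt K/\alpha^2)$ samples (Theorem~\ref{thm:cascade}). The usual transfer argument has $\sqrt{Kd}/\alpha^2$ as its second term.
\end{itemize}
The new exponents concern the population risk. For the empirical risk alone, we recover the known exponents $1/2$ and $2/3$ and do not improve them.

Section~\ref{sec:setup} fixes the setting. Section~\ref{sec:main} gives the algorithms and their guarantees, and Section~\ref{sec:conclusion} lists what remains open. Complete proofs are in the appendices.

\begin{table}[t]
\caption{Gradient norm bounds of polynomial-time $(\epsilon,\delta)$-DP algorithms. Logarithms and problem constants are omitted. The bound of \cite{zhou} is given as restated in \cite{arora}. The rows with $(L_0,L_1)$-smoothness also use Assumption~\ref{as:noise}.}
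\label{tbl:comparison}
\begin{center}\small
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{llll}
\toprule
Algorithm & Condition & Risk & Bound\\
\midrule
DP-SGD \cite{yang} & $(L_0,L_1)$-smooth risk & empirical & $\big(\frac{\sqrt d}{N\epsilon}\big)^{1/2}$\\
Private SpiderBoost \cite{arora} & Lipschitz, smooth losses & empirical & $\big(\frac{\sqrt d}{N\epsilon}\big)^{2/3}$\\
\midrule
DP-GD \cite{zhou} & Lipschitz, smooth losses & population & $\big(\frac{\sqrt d}{N\epsilon}\big)^{1/2}+\sqrt d\,\epsilon$\\
Tree-based Spider \cite{arora} & Lipschitz, smooth losses & population & $\big(\frac{\sqrt d}{N\epsilon}\big)^{1/2}+N^{-1/3}$\\
\textbf{Theorem \ref{thm:main}} & $(L_0,L_1)$-smooth risk & population & $\big(\frac{\sqrt d}{N\epsilon}\big)^{1/2}+N^{-1/3}$\\
\textbf{Theorem \ref{thm:vr}} & $(L_0,L_1)$-smooth risk and losses & population & $\big(\frac{\sqrt d}{N\epsilon}\big)^{2/3}+N^{-2/5}$\\
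\bottomrule
\end{tabular}
\end{center}
\end{table}

\section{Problem Setup}\label{sec:setup}

\subsection{Notations}
The dataset is $\mathbb D=(\xi_1,\dots,\xi_N)$. Privacy statements hold for all datasets. Accuracy statements assume $\mathbb D\sim\cP^N$ unless we say otherwise, and probabilities are over both the data and the algorithm. All functions are assumed measurable.

We write $\|\cdot\|$ for the Euclidean norm and $\Pi_{\cZ}$ for the Euclidean projection onto a compact convex set $\cZ$. The map $\clip_c(\vg)=\min\{1,c/\|\vg\|\}\,\vg$ is the projection onto the ball of radius $c$ about the origin. The notation $\tO$ hides logarithmic factors.

\begin{Definition}[$(\epsilon,\delta)$-DP]
A randomized map $\cM$ is $(\epsilon,\delta)$-DP if $\PP[\cM(\mathbb D)\in E]\le e^\epsilon\,\PP[\cM(\mathbb D')\in E]+\delta$ for every event $E$ and all datasets $\mathbb D,\mathbb D'$ that differ in one record.
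\end{Definition}

Throughout, $N\ge8$, $\epsilon\in(0,1]$ and $\delta,\beta\in(0,1)$, where $\beta$ is the allowed failure probability. We abbreviate
\begin{equation}\label{eq:scales}
    \lambda=\log\frac{6N^3}{\delta\beta},\qquad
    \rho=\frac{\sqrt{\lambda(d+\lambda)}}{N\epsilon},\qquad
    \nu=\frac{\lambda^2}{\sqrt N}.
\end{equation}
Up to logarithms, $\rho$ and $\nu$ are the privacy error and the sampling error of estimating a single mean.

\subsection{Assumptions on Smoothness and Variance}

\begin{Definition}\label{def:smooth}
A continuously differentiable function $F$ is $(L_0,L_1)$-generalized smooth, with $L_0>0$ and $L_1\ge0$, if $\|\nabla F(\vx)-\nabla F(\vy)\|\le(L_0+L_1\|\nabla F(\vx)\|)\|\vx-\vy\|$ for all $\vx,\vy\in\R^d$.
\end{Definition}

This notion goes back to \cite{zhang}, and we use the form in \cite{yang}. The next two assumptions are those of \cite{yang}, stated for the risk \eqref{eq:risk}.

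\begin{Assumption}\label{as:smooth}
The risk $f$ is $(L_0,L_1)$-generalized smooth, and $f(\vx_0)-\inf f\le D_f$.
\end{Assumption}

\begin{Assumption}\label{as:noise}
There are $\tau_0>0$ and $0\le\tau_1<1$ such that, for every $\vx$, we have $\E_\xi\nabla\ell(\vx,\xi)=\nabla f(\vx)$ and, almost surely, $\|\nabla\ell(\vx,\xi)-\nabla f(\vx)\|\le\tau_0+\tau_1\|\nabla f(\vx)\|$.
\end{Assumption}

The last assumption is needed only for the faster rate in Section~\ref{sec:vr}.

\begin{Assumption}\label{as:persample}
For almost every $\xi$, the loss $\ell(\cdot,\xi)$ is $(L_0,L_1)$-generalized smooth.
\end{Assumption}

The setting of \cite{arora}, with $M$-Lipschitz and $L_0$-smooth losses, is the special case $\tau_0=2M$, $\tau_1=L_1=0$. We treat the constants in the assumptions as public, and put
\begin{equation}\label{eq:constants}
    G=\frac{\tau_0}{1-\tau_1},\qquad c=2G,\qquad L=L_0+cL_1,\qquad \kappa=1+\frac{LD_f}{G^2}.
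\end{equation}
The clipped gradient is $\bar\vg(\vx,\xi)=\clip_c(\nabla\ell(\vx,\xi))$, and its population mean is $\vm(\vx)=\E_\xi\,\bar\vg(\vx,\xi)$.

\subsection{More Related Works}

\noindent{\bf Private Non-Convex Optimization:}
The closest result is the single-pass algorithm of Arora et al.\ \cite{arora}. It combines the normalized steps and gradient differences of SPIDER \cite{fang} with the binary tree of Asi et al.\ \cite{asi}. Our outer loop follows that design, and our treatment of clipping follows the case analysis of \cite{yang}. Liu and Talwar \cite{liutalwar} extended the population rate of \cite{arora} to second-order stationary points. Zhou et al.\ \cite{zhou} bounded population gradients of multi-pass methods through the generalization property of DP.

Other methods exploit low dimension. Wang and Xu \cite{wangxu} use uniform convergence, which costs $\sqrt{d/N}$. Lowy et al.\ \cite{lowy} use the exponential mechanism on a bounded domain as a warm start, which improves empirical and population rates when $d<N\epsilon$. These bounds can be smaller than ours when $d$ is small compared with $N$.

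\vspace{2mm}
\noindent{\bf Adaptive Data Analysis:}
Dwork et al.\ \cite{dfhprr} and Bassily et al.\ \cite{bnsssu} showed that privacy limits overfitting, so that $\tO(\sqrt K/\alpha^2)$ samples suffice for $K$ adaptive scalar queries. From \cite{bnsssu} we borrow the exchange of one sample with a fresh copy, and the selection of a bad query by post-processing. We combine these with leave-one-out stability in the style of Bousquet and Elisseeff \cite{be}. Livni \cite{livni} studied the cost of estimating the gradients requested by gradient descent, and notes that standard techniques use $\tO(\sqrt d/\alpha^3)$ samples. For these $K=\alpha^{-2}$ queries, Theorem~\ref{thm:cascade} gives $\tO(\sqrt d/\alpha^2+1/\alpha^3)$.

\vspace{2mm}
\noindent{\bf Denoising by Projection:}
Projecting a noisy answer onto a public convex set is due to Nikolov et al.\ \cite{ntz}, and Lemma~\ref{lem:denoise} is a form of their estimate. Public data have been used to supply a subspace for noisy gradients \cite{zwb} and a support to be reweighted \cite{lvsuw}. Our sets are built from private samples that have already been reused. To our knowledge, the fact that these sets nearly contain the population mean (Lemma~\ref{lem:contain}) and the cascade built on it are new.

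\section{Clipped Gradient Descent with Projection and Perturbation}\label{sec:main}

\subsection{Algorithms and Their Privacy Guarantees}

The optimizer accesses the data only through mean queries. Fix in advance a horizon $T$, a budget $K\ge1$, and bounds $b_0,\dots,b_{T-1}\in(0,1]$ with $\sum_kb_k^2\le K$. The query in round $k$ is an $\R^d$-valued function $\vq_k$ of one record, with $\sup_\xi\|\vq_k(\xi)\|\le b_k$. It is determined by the earlier answers $\va_0,\dots,\va_{k-1}$. The answer $\va_k$ should be close to $\vmu_k=\E_{\xi\sim\cP}\,\vq_k(\xi)$, where $\vq_k$ is held fixed in the expectation. If the interaction stops early, we regard the remaining queries as zero. Algorithm~\ref{alg:cascade} answers such queries.

\begin{algorithm}[ht]
\caption{Projection Cascade}\label{alg:cascade}
\begin{algorithmic}
\STATE {\bfseries Input:} dataset $\mathbb D$; parameters $\epsilon,\lambda$; budget $K$.
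\STATE Set $J=\lceil\log_2N\rceil$ and $n=\lfloor N/(2J)\rfloor$.
\STATE Fix disjoint blocks $\cS_1,\dots,\cS_J\subset[N]$ of sizes $n_1=\lceil N/2\rceil$ and $n_2=\dots=n_J=n$.
\STATE Set $\epsilon_j=2^{1-j}\epsilon$ and $\sigma_j=12\sqrt{K\lambda}/(n_j\epsilon_j)$.
\FOR{each query $\vq_k$}
\STATE Set $\vy_{k,J+1}=\bm0$.
\FOR{$j=J,J-1,\dots,1$}
\STATE Let $\cZ_{k,j}=\big\{\frac1{n_j}\sum_{i\in\cS_j}w_i\,\vq_k(\xi_i):\ e^{-\epsilon_j}\le w_i\le e^{\epsilon_j}\big\}$.
\STATE Project: $\vp_{k,j}=\Pi_{\cZ_{k,j}}(\vy_{k,j+1})$.
\STATE Perturb: $\vy_{k,j}=\vp_{k,j}+\sigma_j\vz_{k,j}$, with a fresh $\vz_{k,j}\sim\mathcal N(0,\mI_d)$.
\ENDFOR
\STATE Answer $\va_k=\vy_{k,1}$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

The blocks fit in $[N]$ because $(J-1)n\le\lfloor N/2\rfloor$. Since $N\ge8$, we have $2J\le N$ and $J\le2\log N$, so
\begin{equation}\label{eq:blocks}
    n_1\ge n\ge\frac{N}{4J},\qquad J\le2\lambda,\qquad \epsilon_J\le\frac2N.
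\end{equation}

Algorithm~\ref{alg:cgd} takes normalized steps along estimates of $\vm(\vx_k)$. It has an integer parameter $H\ge0$. The \emph{depth} $h_k$ of iteration $k$ is the smallest $h\in\{0,\dots,H\}$ such that $2^{H-h}$ divides $k$. If $h_k\ge1$, the \emph{parent} of $k$ is $k^-=k-2^{H-h_k}$, which has smaller depth. Iterations of depth $0$ query a gradient, and the others query a gradient difference. With $H=0$ there are no differences.

\begin{algorithm}[ht]
\caption{Differentially Private Cascade Gradient Descent, DP-CGD}\label{alg:cgd}
\begin{algorithmic}
\STATE {\bfseries Input:} initial point $\vx_0$; target accuracy $\alpha$; height $H$.
\STATE Set $\eta=\alpha/(3L)$, $T=\lfloor18LD_f/\alpha^2\rfloor+1$ and $K=3\lceil T/2^H\rceil$. Start Algorithm~\ref{alg:cascade} with budget $K$.
\FOR{$k=0$ {\bfseries to} $T-1$}
\IF{$h_k=0$}
\STATE Query $\vq_k(\xi)=\bar\vg(\vx_k,\xi)/c$ and set $\vv_k=c\,\va_k$.
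\ELSE
\STATE Query $\vq_k(\xi)=c^{-1}2^{h_k/4}\clip_{c2^{-h_k}}\big(\bar\vg(\vx_k,\xi)-\bar\vg(\vx_{k^-},\xi)\big)$ and set $\vv_k=\vv_{k^-}+c\,2^{-h_k/4}\va_k$.
\ENDIF
\STATE If $\|\vv_k\|\le3\alpha/4$, {\bfseries return} $\hat\vx=\vx_k$. Otherwise set $\vx_{k+1}=\vx_k-\eta\,\vv_k/\|\vv_k\|$.
\ENDFOR
\STATE {\bfseries Return} $\hat\vx=\vx_T$.
\end{algorithmic}
\end{algorithm}

These queries respect the budget on every dataset. Clipping gives $\|\vq_k(\xi)\|\le b_k:=2^{-3h_k/4}$. Among $2^H$ consecutive indices, one has depth $0$ and $2^{h-1}$ have depth $h\ge1$. Hence
\[
    \sum_{k<T}b_k^2\le\lceil T/2^H\rceil\Big(1+\frac12\sum_{h\ge1}2^{-h/2}\Big)\le K.
\]

\begin{Lemma}[Privacy Guarantee]\label{lem:privacy}
Fix $j$ and the records outside $\cS_j$. The transcript $\omega=(\vy_{k,j'})_{k<T,\,j'\le J}$ of Algorithm~\ref{alg:cascade} is $(\epsilon_j,e^{-\lambda})$-DP as a function of the records in $\cS_j$. In particular, Algorithms~\ref{alg:cascade} and~\ref{alg:cgd} are $(\epsilon,\delta)$-DP.
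\end{Lemma}

The proof is in Appendix~\ref{app:privacy}. The stronger privacy of the later blocks is used only to prove accuracy.

\subsection{Convergence Guarantee of DP-CGD}

\begin{Theorem}\label{thm:main}
Let Assumptions~\ref{as:smooth} and~\ref{as:noise} hold. With the absolute constant $C=10^5$, set
\begin{equation}\label{eq:alpha1}
    \alpha=CG\big(\kappa^{1/4}\rho^{1/2}+\kappa^{1/6}\nu^{2/3}\big),
\end{equation}
and suppose that $N$ is large enough that $\alpha<G$. Then DP-CGD with $H=0$ is $(\epsilon,\delta)$-DP, and $\|\nabla f(\hat\vx)\|\le\alpha$ with probability at least $1-\beta$.
\end{Theorem}

We have not optimized $C$. In the usual range of parameters, $\lambda=\mathcal O(\log(1/\delta))$, and the theorem reads as follows.

\begin{Corollary}\label{cor:main}
In Theorem~\ref{thm:main}, let $\beta=\delta\le1/N$ and $d\ge\log(1/\delta)$. With probability at least $1-\delta$,
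\[
    \|\nabla f(\hat\vx)\|\le C'\left(\sqrt[4]{\frac{d\log(1/\delta)}{N^2\epsilon^2}}+\frac{\log^{4/3}(1/\delta)}{N^{1/3}}\right),
\]
where $C'$ depends only on $(\tau_0,\tau_1)$, $(L_0,L_1)$ and $D_f$.
\end{Corollary}

The first term is the empirical rate of \cite{yang}, including its logarithm. It dominates, up to logarithms, once $d\ge\epsilon^2N^{2/3}$. In the measure of utility used in \cite{yang}, Theorem~\ref{thm:main} gives $\E\min_k\|\nabla f(\vx_k)\|\le\alpha+\beta\|\nabla f(\vx_0)\|$.

\begin{proof}[Proof Sketch of Theorem~\ref{thm:main}]
When $\|\nabla f\|\le G$, clipping is inactive and $\vm=\nabla f$. Otherwise $\langle\nabla f,\vm\rangle\ge G\|\nabla f\|$ (Lemma~\ref{lem:clip}). In both cases, an estimate of $\vm$ with error $\alpha/4$ either certifies $\|\nabla f\|\le\alpha$ or lowers $f$ by $\alpha^2/(18L)$ (Lemma~\ref{lem:descent}). So $K=\mathcal O(\kappa G^2/\alpha^2)$ queries suffice. By Theorem~\ref{thm:cascade} below, all estimates have error $\mathcal O(G(\sqrt K\rho+K^{1/4}\nu))$, and \eqref{eq:alpha1} makes this at most $\alpha/4$. Appendix~\ref{app:cgd} has the full proof.
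\end{proof}

\subsection{Convergence Guarantee of DP-CGD with Variance Reduction}\label{sec:vr}

Under Assumption~\ref{as:persample}, the clipped gradients are $L$-Lipschitz in $\vx$ (Lemma~\ref{lem:lip}). Differences between nearby iterates are then small, and they use little of the budget $K$.

\begin{Theorem}\label{thm:vr}
Let Assumptions~\ref{as:smooth}, \ref{as:noise} and~\ref{as:persample} hold. With $C=10^5$, set
\begin{equation}\label{eq:alpha2}
    \alpha=CG\big(\kappa^{1/3}\rho^{2/3}+\kappa^{1/5}\nu^{4/5}\big),
\end{equation}
and suppose that $N$ is large enough that $\alpha<G$. Then DP-CGD with $H=\lfloor\log_2(6G/\alpha)\rfloor$ is $(\epsilon,\delta)$-DP, and $\|\nabla f(\hat\vx)\|\le\alpha$ with probability at least $1-\beta$.
\end{Theorem}

\begin{Corollary}\label{cor:vr}
In Theorem~\ref{thm:vr}, let $\beta=\delta\le1/N$ and $d\ge\log(1/\delta)$. With probability at least $1-\delta$,
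\[
    \|\nabla f(\hat\vx)\|\le C'\left(\sqrt[3]{\frac{d\log(1/\delta)}{N^2\epsilon^2}}+\frac{\log^{8/5}(1/\delta)}{N^{2/5}}\right),
\]
where $C'$ depends only on $(\tau_0,\tau_1)$, $(L_0,L_1)$ and $D_f$.
\end{Corollary}

Compared with \cite{arora}, the number of samples that suffices for an $\alpha$-stationary point of the population risk drops from
\[
    \tO\Big(\frac{\sqrt d}{\epsilon\alpha^{2}}+\frac1{\alpha^{3}}\Big)
    \qquad\text{to}\qquad
    \tO\Big(\frac{\sqrt d}{\epsilon\alpha^{3/2}}+\frac1{\alpha^{5/2}}\Big).
\]
For example, at $d=N$ and $\epsilon=1$ the rate improves from $N^{-1/4}$ to $N^{-1/3}$. Once $d\ge\epsilon^2N^{4/5}$, our population rate equals the empirical rate of \cite{arora,tran} up to logarithms.

The price is computation. The algorithm of \cite{arora} makes one pass over the data, while ours uses $\mathcal O(NT)$ per-sample gradients and $JT$ projections. This is polynomial time (Remark~\ref{rem:inexact}). Because samples are reused, there is no conflict with the $\alpha^{-4}$ and $\alpha^{-3}$ lower bounds of \cite{arjevani}, which count oracle calls in very high dimension.

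If only the empirical risk matters, the cascade can be dropped and the sampling terms disappear.

\begin{Corollary}\label{cor:erm}
Let $\mathbb D$ be any dataset, and let $\cP$ be uniform on $\mathbb D$. Replace Algorithm~\ref{alg:cascade} by $\va_k=\frac1N\sum_i\vq_k(\xi_i)+\sigma_1\vz_k$ with $\vz_k\sim\mathcal N(0,\mI_d)$. Then Theorems~\ref{thm:main} and~\ref{thm:vr} hold with $\nu$ replaced by $0$.
\end{Corollary}

\subsection{On the Bias from Reusing Samples}

Both convergence theorems rest on the following statement, which does not involve optimization.

\begin{Theorem}\label{thm:cascade}
Let $\mathbb D\sim\cP^N$. For any rule that chooses $T$ queries adaptively within the budget $K$, the answers of Algorithm~\ref{alg:cascade} satisfy, with probability at least $1-6NTe^{-\lambda}$,
\[
    \max_{k<T}\|\va_k-\vmu_k\|\le120\big(\sqrt K\rho+K^{1/4}\nu\big).
\]
\end{Theorem}

The proof, in Appendix~\ref{app:cascade}, balances two effects.

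\textbf{The Bias of Each Block.}
For a nonnegative test function chosen $(\epsilon_j,e^{-\lambda})$-privately, the expected values on a fresh record and on a training record agree up to a factor $e^{\pm\epsilon_j}$ and a negligible additive term. The usual transfer argument turns this factor into an additive error of order $\epsilon_j$. We absorb it into the weights that define $\cZ_{k,j}$. What remains is a distance of order $n_j^{-1/2}$ from $\vmu_k$ to $\cZ_{k,j}$, even when $\epsilon_j=1$.

\textbf{The Noise Passed Between Blocks.}
Block $j+1$ adds noise of norm about $\sigma_{j+1}\sqrt d$, which can be very large. However, $\cZ_{k,j}$ has Gaussian width $\mathcal O(\epsilon_j)$, so the projection leaves an error of only about $\sqrt{\epsilon_j\sigma_{j+1}}$. Since $\epsilon_{j+1}=\epsilon_j/2$, the product $\epsilon_j\sigma_{j+1}$ is $\tO(\sqrt K/N)$ at every level. Projections are non-expansive, so these errors simply add. The only noise that is not projected is that of the first block, and it is the only place where $d$ appears.

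\section{Concluding Remarks}\label{sec:conclusion}

For models with at least as many parameters as samples, population stationarity can be reached privately at the best rates known for the empirical risk. We do not claim that these rates are optimal. The lower bound of \cite{arora} is of order $\sqrt d/(N\epsilon)+N^{-1/2}$ up to logarithms, and both terms leave a gap. It is also open whether the rates of Theorems~\ref{thm:main} and~\ref{thm:vr} can be reached with nearly linearly many gradient evaluations.

\appendix

\section{Prerequisite Lemmas}\label{app:lemmas}

We use two standard properties of the projection onto a compact convex set $\cZ$. It is $1$-Lipschitz, and
\begin{equation}\label{eq:vi}
    \langle\vy-\Pi_\cZ(\vy),\ \vu-\Pi_\cZ(\vy)\rangle\le0\qquad\text{for all }\vy\in\R^d,\ \vu\in\cZ.
\end{equation}

\begin{Lemma}[Sensitivity of the projection]\label{lem:sens}
Let $\mathcal A,\mathcal B,\mathcal B'\subset\R^d$ be nonempty, compact and convex. For every $\vy$,
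\[
    \|\Pi_{\mathcal A+\mathcal B}(\vy)-\Pi_{\mathcal A+\mathcal B'}(\vy)\|\le\max_{\vv\in\mathcal B,\,\vv'\in\mathcal B'}\|\vv-\vv'\|.
\]
\end{Lemma}

\begin{proof}
Write the two projections as $\vp=\vu+\vv$ and $\vp'=\vu'+\vv'$, with $\vu,\vu'\in\mathcal A$, $\vv\in\mathcal B$ and $\vv'\in\mathcal B'$. Apply \eqref{eq:vi} to the points $\vu'+\vv\in\mathcal A+\mathcal B$ and $\vu+\vv'\in\mathcal A+\mathcal B'$. This gives
\[
    \langle\vy-\vp,\vu'-\vu\rangle\le0,\qquad\langle\vy-\vp',\vu-\vu'\rangle\le0.
\]
Their sum is $\langle\vp-\vp',\vu-\vu'\rangle\le0$. Hence $\|\vp-\vp'\|^2\le\langle\vp-\vp',\vv-\vv'\rangle$, and Cauchy--Schwarz finishes the proof.
\end{proof}

\begin{Lemma}[Denoising]\label{lem:denoise}
Let $\cZ$ be nonempty, compact and convex, and put $W_\cZ(\vz)=\max_{\vu,\vu'\in\cZ}\langle\vz,\vu-\vu'\rangle$. For all $\vmu,\vp,\vz\in\R^d$,
\[
    \|\Pi_\cZ(\vp+\vz)-\vmu\|\le\|\vp-\vmu\|+2\dist(\vmu,\cZ)+\sqrt{W_\cZ(\vz)}.
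\]
\end{Lemma}

\begin{proof}
Let $\vu=\Pi_\cZ(\vmu)$ and $\vu'=\Pi_\cZ(\vu+\vz)$. By \eqref{eq:vi}, $\langle\vu+\vz-\vu',\vu-\vu'\rangle\le0$, so $\|\vu'-\vu\|^2\le\langle\vz,\vu'-\vu\rangle\le W_\cZ(\vz)$. Since the projection is $1$-Lipschitz,
\[
    \|\Pi_\cZ(\vp+\vz)-\vu'\|\le\|\vp-\vu\|\le\|\vp-\vmu\|+\dist(\vmu,\cZ).
\]
Now apply the triangle inequality through $\vu'$ and $\vu$.
\end{proof}

The next lemma is the key step. The event $E$ is included so that we can later derive a high-probability bound.

\begin{Lemma}[Reweightings nearly contain the population mean]\label{lem:contain}
Let $S=(\xi_1,\dots,\xi_n)\sim\cP^n$ and $\omega=\cM(S)$, where $\cM$ is $(\epsilon',\delta')$-DP with $\epsilon'\le1$. Suppose that $\omega$ determines an event $E$ and a query $\vq_\omega$ with $\sup_\xi\|\vq_\omega(\xi)\|\le1$. Put
\[
    \vmu=\E_{\xi\sim\cP}\,\vq_\omega(\xi),\qquad
    \cZ=\Big\{\frac1n\sum_{i=1}^nw_i\,\vq_\omega(\xi_i):\ e^{-\epsilon'}\le w_i\le e^{\epsilon'}\Big\}.
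\]
Then
\[
    \E\big[\mathbf 1_E\dist(\vmu,\cZ)^2\big]\le\frac{11}{n}\PP(E)+4\delta'.
\]
\end{Lemma}

\begin{proof}
Let $t_+$ and $t_-$ be the positive and negative parts of $t\in\R$, and define
\[
    \psi(t)=\max_{e^{-\epsilon'}\le w\le e^{\epsilon'}}wt=e^{\epsilon'}t_+-e^{-\epsilon'}t_-.
\]
This function is $e$-Lipschitz, and $\psi(0)=0$.

\begin{description}
\item[(i) Duality.] Let $\vth=\vmu-\Pi_\cZ(\vmu)$. By \eqref{eq:vi}, the point $\Pi_\cZ(\vmu)$ maximizes $\langle\vth,\cdot\rangle$ over $\cZ$. The weights can be maximized separately, so
\begin{equation}\label{eq:dual}
    \dist(\vmu,\cZ)^2=\langle\vth,\vmu-\Pi_\cZ(\vmu)\rangle
    =\frac1n\sum_{i=1}^n\Big[\langle\vth,\vmu\rangle-\psi\big(\langle\vth,\vq_\omega(\xi_i)\rangle\big)\Big].
\end{equation}

\item[(ii) Leaving one record out.] The set $\cZ$ is a Minkowski sum of $n$ segments, each inside the ball of radius $e/n$ about the origin. Let $\cZ^{-i}$ be the sum with the $i$-th segment replaced by $\{\bm0\}$, and let $\vth_i=\vmu-\Pi_{\cZ^{-i}}(\vmu)$. This vector is a function of $\omega$ and $S_{-i}=(\xi_l)_{l\ne i}$ only. Taking all weights equal to $1$ shows that $\|\vth_i\|\le2$. Lemma~\ref{lem:sens} gives $\|\vth-\vth_i\|\le e/n$. Since $e(1+e)\le11$, \eqref{eq:dual} implies
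\begin{equation}\label{eq:loo}
    \dist(\vmu,\cZ)^2\le\frac{11}n+\frac1n\sum_{i=1}^n\Big[\langle\vth_i,\vmu\rangle-\psi\big(\langle\vth_i,\vq_\omega(\xi_i)\rangle\big)\Big].
\end{equation}

\item[(iii) Exchanging one record.] Fix $i$ and define
\[
    \phi(\omega,\xi)=\mathbf 1_E(\omega)\,\langle\vth_i(\omega,S_{-i}),\vq_\omega(\xi)\rangle\in[-2,2].
\]
Let $\xi'\sim\cP$ be independent of everything else, and let $S'$ be $S$ with $\xi_i$ replaced by $\xi'$. Exchanging $\xi_i$ and $\xi'$ preserves the joint law and leaves $S_{-i}$ unchanged. Therefore
\[
    \E[\mathbf 1_E\langle\vth_i,\vmu\rangle]=\E\,\phi(\cM(S),\xi')=\E\,\phi(\cM(S'),\xi_i).
\]
Given $(S,\xi')$, the maps $\omega\mapsto\phi(\omega,\xi_i)_\pm$ are fixed functions with values in $[0,2]$, and $S,S'$ differ in at most one record. Integrate the DP inequality over the level sets of these functions, and then average over $(S,\xi')$. We get
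\begin{align*}
    \E\,\phi(\cM(S'),\xi_i)_+&\le e^{\epsilon'}\,\E\,\phi(\cM(S),\xi_i)_++2\delta',\\
    \E\,\phi(\cM(S'),\xi_i)_-&\ge e^{-\epsilon'}\,\E\,\phi(\cM(S),\xi_i)_--2\delta'.
\end{align*}
Subtracting yields $\E[\mathbf 1_E\langle\vth_i,\vmu\rangle]\le\E[\mathbf 1_E\,\psi(\langle\vth_i,\vq_\omega(\xi_i)\rangle)]+4\delta'$.
\end{description}
Multiply \eqref{eq:loo} by $\mathbf 1_E$, take expectations, and apply (iii) to each term.
\end{proof}

The last two lemmas concern clipping. The first uses the case distinction of \cite{yang}.

\begin{Lemma}[Mean of the clipped gradient]\label{lem:clip}
Let Assumption~\ref{as:noise} hold and put $s=\|\nabla f(\vx)\|$. If $s\le G$, then $\vm(\vx)=\nabla f(\vx)$. If $s>G$, then $\langle\nabla f(\vx),\vm(\vx)\rangle\ge Gs$ and $G\le\|\vm(\vx)\|\le2G$.
\end{Lemma}

\begin{proof}
Let $\vg=\nabla\ell(\vx,\xi)$. Almost surely, $\|\vg-\nabla f(\vx)\|\le(1-\tau_1)G+\tau_1s\le\max\{G,s\}$. If $s\le G$, then $\|\vg\|\le2G=c$ and nothing is clipped.

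If $s>G$, then $\langle\nabla f(\vx),\vg\rangle\ge0$ and $\|\vg\|\le2s$. The clipping factor is thus at least $G/s$, and
\[
    \langle\nabla f(\vx),\vm(\vx)\rangle\ge\frac Gs\,\E\langle\nabla f(\vx),\vg\rangle=Gs.
\]
This gives $\|\vm(\vx)\|\ge G$. The upper bound holds because $\|\bar\vg\|\le c$.
\end{proof}

\begin{Lemma}[Clipped gradients are Lipschitz]\label{lem:lip}
Under Assumption~\ref{as:persample}, $\|\bar\vg(\vx,\xi)-\bar\vg(\vy,\xi)\|\le L\|\vx-\vy\|$ for almost every $\xi$ and all $\vx,\vy$.
\end{Lemma}

\begin{proof}
Let $\vu=\nabla\ell(\vx,\xi)$ and $\vv=\nabla\ell(\vy,\xi)$. By symmetry, assume $\|\vu\|\le\|\vv\|$. Put $t=c/\max\{c,\|\vu\|\}$. Either $t=1$, or both $t\vu$ and $t\vv$ have norm at least $c$. In each case $\clip_c(\vu)=\clip_c(t\vu)$ and $\clip_c(\vv)=\clip_c(t\vv)$. Since $\clip_c$ is $1$-Lipschitz,
\[
    \|\clip_c(\vu)-\clip_c(\vv)\|\le t\|\vu-\vv\|\le t(L_0+L_1\|\vu\|)\|\vx-\vy\|\le(L_0+cL_1)\|\vx-\vy\|.\qedhere
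\]
\end{proof}

\section{Proofs for the Projection Cascade}\label{app:cascade}

In this section we write
\[
    r_{k,j}=\dist(\vmu_k,\cZ_{k,j}),\qquad
    \zeta=\frac{\sqrt\lambda\,K^{1/4}}{\sqrt n}\ge\frac1{\sqrt n},\qquad
    A_0=\sigma_1\big(\sqrt d+\sqrt{2\lambda}\big).
\]

\subsection{Upper Bound Noise Terms}

\begin{Lemma}\label{lem:noise}
There is an event $\mathcal G$ with $\PP(\mathcal G^c)\le3NTe^{-\lambda}$ on which, for all $k<T$,
\[
    \|\va_k-\vmu_k\|\le A_0+10J\zeta+2\sum_{j=1}^Jr_{k,j}.
\]
\end{Lemma}

\begin{proof}
Let $\mathcal G$ be the event that, for all $k<T$, $j<J$ and $i\in\cS_j$,
\[
    \|\vz_{k,1}\|\le\sqrt d+\sqrt{2\lambda}\qquad\text{and}\qquad|\langle\vz_{k,j+1},\vq_k(\xi_i)\rangle|\le\sqrt{2\lambda}.
\]
The Gaussian vectors of round $k$ are independent of $(\mathbb D,\vq_k)$, and $\|\vq_k(\xi_i)\|\le1$. By Gaussian concentration, each inequality of the first kind fails with probability at most $e^{-\lambda}$. Each of the second kind fails with probability at most $2e^{-\lambda}$. A union bound gives $\PP(\mathcal G^c)\le3NTe^{-\lambda}$.

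Now work on $\mathcal G$, and recall that $e^t-e^{-t}\le2.4\,t$ for $t\in[0,1]$. For $j<J$,
\begin{align*}
    W_{\cZ_{k,j}}(\sigma_{j+1}\vz_{k,j+1})
    &=\frac{(e^{\epsilon_j}-e^{-\epsilon_j})\,\sigma_{j+1}}{n_j}\sum_{i\in\cS_j}|\langle\vz_{k,j+1},\vq_k(\xi_i)\rangle|\\
    &\le2.4\,\epsilon_j\cdot\frac{24\sqrt{K\lambda}}{n\,\epsilon_j}\cdot\sqrt{2\lambda}\le82\,\zeta^2.
\end{align*}
Since $\vp_{k,j}=\Pi_{\cZ_{k,j}}(\vp_{k,j+1}+\sigma_{j+1}\vz_{k,j+1})$, Lemma~\ref{lem:denoise} gives
\begin{equation}\label{eq:level}
    \|\vp_{k,j}-\vmu_k\|\le\|\vp_{k,j+1}-\vmu_k\|+2r_{k,j}+\sqrt{82}\,\zeta.
\end{equation}
At the last level, $\vp_{k,J}$ lies in $\cZ_{k,J}$, whose diameter is at most $2.4\,\epsilon_J\le5/N\le5\zeta$ by \eqref{eq:blocks}. Hence
\begin{equation}\label{eq:top}
    \|\vp_{k,J}-\vmu_k\|\le r_{k,J}+5\zeta.
\end{equation}
Chain \eqref{eq:level} and \eqref{eq:top}, and use $\|\va_k-\vp_{k,1}\|=\sigma_1\|\vz_{k,1}\|\le A_0$.
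\end{proof}

\subsection{Final Procedures in Proof}

\begin{proof}[Proof of Theorem~\ref{thm:cascade}]
Let $A=A_0+20J\zeta$, and let $E$ be the event that $\|\va_k-\vmu_k\|>A$ for some $k<T$. Let $k^*$ be the first such index, or $0$ if there is none. The transcript $\omega$ of Lemma~\ref{lem:privacy} determines all answers, hence all queries. As $\cP$ is fixed, it also determines all $\vmu_k$, and so it determines $E$ and $\vq_{k^*}$.

Fix $j$ and condition on the records outside $\cS_j$. The records in $\cS_j$ are still independent samples from $\cP$. By Lemma~\ref{lem:privacy}, we may apply Lemma~\ref{lem:contain} to them with $(\epsilon',\delta')=(\epsilon_j,e^{-\lambda})$ and the query $\vq_{k^*}$. Removing the conditioning and using $n_j\ge n$, we obtain
\begin{equation}\label{eq:upper}
    \E\big[\mathbf 1_E\,r_{k^*,j}^2\big]\le\frac{11}n\PP(E)+4e^{-\lambda}.
\end{equation}

On $E\cap\mathcal G$, Lemma~\ref{lem:noise} forces $\sum_jr_{k^*,j}>5J\zeta\ge5J/\sqrt n$. By Cauchy--Schwarz, $\sum_jr_{k^*,j}^2\ge25J/n$ on that event. Summing \eqref{eq:upper} over $j$ and multiplying by $n/J$ gives
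\[
    25\big(\PP(E)-3NTe^{-\lambda}\big)\le25\,\PP(E\cap\mathcal G)\le11\,\PP(E)+4ne^{-\lambda}.
\]
Thus $14\,\PP(E)\le79NTe^{-\lambda}$, and $\PP(E)\le6NTe^{-\lambda}$.

It remains to bound $A$. From $n_1\ge N/2$ and $\sqrt d+\sqrt{2\lambda}\le\sqrt{3(d+\lambda)}$ we get $A_0\le42\sqrt K\rho$. From \eqref{eq:blocks} we get
\[
    20J\zeta\le\frac{40J^{3/2}\sqrt\lambda\,K^{1/4}}{\sqrt N}\le114\,K^{1/4}\nu.\qedhere
\]
\end{proof}

\section{Proofs for DP-CGD}\label{app:cgd}

\subsection{Descent with Inexact Clipped Gradients}

Both lemmas in this subsection are deterministic.

\begin{Lemma}\label{lem:descent}
Let Assumptions~\ref{as:smooth} and~\ref{as:noise} hold, and let $0<\alpha<G$. If $\|\vv_k-\vm(\vx_k)\|\le\alpha/4$ in every iteration that Algorithm~\ref{alg:cgd} executes, then $\|\nabla f(\hat\vx)\|\le\alpha$.
\end{Lemma}

\begin{proof}
Suppose that the algorithm returns in iteration $k$. Then $\|\vm(\vx_k)\|\le\alpha<G$. By Lemma~\ref{lem:clip} this forces $\vm(\vx_k)=\nabla f(\vx_k)$, and the claim follows.

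Now consider an iteration that does not return, so that $\|\vv_k\|>3\alpha/4$. Put $s=\|\nabla f(\vx_k)\|$. Integrating Definition~\ref{def:smooth} along the step gives
\begin{equation}\label{eq:descent}
    f(\vx_k)-f(\vx_{k+1})\ge\eta\,\frac{\langle\nabla f(\vx_k),\vv_k\rangle}{\|\vv_k\|}-\frac{L_0+L_1s}{2}\,\eta^2.
\end{equation}
\begin{description}
\item[(i)] If $s\le G$, then $\nabla f(\vx_k)=\vm(\vx_k)$. So $\langle\nabla f(\vx_k),\vv_k\rangle/\|\vv_k\|\ge\|\vv_k\|-\alpha/4\ge\alpha/2$. Also $L_0+L_1s\le L$. The right side of \eqref{eq:descent} is at least $\eta\alpha/2-\eta\alpha/6=\eta\alpha/3$.
\item[(ii)] If $s>G$, then Lemma~\ref{lem:clip} gives $\langle\nabla f(\vx_k),\vv_k\rangle\ge s(G-\alpha/4)\ge3sG/4$ and $\|\vv_k\|\le9G/4$. Also $L_0+L_1s\le Ls/G$. The right side of \eqref{eq:descent} is at least $\eta s\big(\frac13-\frac{\alpha}{6G}\big)\ge\eta\alpha/6$.
\end{description}
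Each such iteration lowers $f$ by at least $\eta\alpha/6=\alpha^2/(18L)$. Since $T\alpha^2/(18L)>D_f$, the algorithm must return within the loop.
\end{proof}

\begin{Lemma}\label{lem:tree}
Suppose that either $H=0$, or Assumption~\ref{as:persample} holds and $2^H\le6G/\alpha$. If $\|\va_k-\vmu_k\|\le A$ for all $k$, then $\|\vv_k-\vm(\vx_k)\|\le13GA$ in every executed iteration.
\end{Lemma}

\begin{proof}
If $h_k=0$, then $c\,\vmu_k=\vm(\vx_k)$, so the error is at most $cA$.

If $h_k=h\ge1$, then $L\|\vx_k-\vx_{k^-}\|\le L\eta\,2^{H-h}\le c\,2^{-h}$. By Lemma~\ref{lem:lip}, the outer clipping in $\vq_k$ is inactive for almost every $\xi$. Hence $c\,2^{-h/4}\vmu_k=\vm(\vx_k)-\vm(\vx_{k^-})$, and
\[
    \|\vv_k-\vm(\vx_k)\|\le\|\vv_{k^-}-\vm(\vx_{k^-})\|+c\,2^{-h/4}A.
\]
The depth strictly decreases along the chain of parents. The total error is therefore at most $cA\sum_{h\ge0}2^{-h/4}\le13GA$.
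\end{proof}

\subsection{Final Procedures in Proof}

\begin{proof}[Proof of Theorems~\ref{thm:main} and~\ref{thm:vr}]
Privacy is Lemma~\ref{lem:privacy}. Let $t=\alpha/G<1$. Put $p=2$ for Theorem~\ref{thm:main} and $p=1$ for Theorem~\ref{thm:vr}. The choices \eqref{eq:alpha1} and \eqref{eq:alpha2} give
\begin{equation}\label{eq:choice}
    \kappa^{1/2}\rho\le(t/C)^{1+p/2},\qquad\kappa^{1/4}\nu\le(t/C)^{1+p/4}.
\end{equation}

We first bound $T$ and $K$. By definition, $T\le1+18(\kappa-1)/t^2\le18\kappa/t^2$. In Theorem~\ref{thm:main}, $K=3T$. In Theorem~\ref{thm:vr}, $2^H>3/t$, so $K\le3+tT\le21\kappa/t$. In both cases
\begin{equation}\label{eq:K}
    K\le54\,\kappa\,t^{-p}.
\end{equation}
Since $\rho\ge1/N$, \eqref{eq:choice} also gives $\kappa\le N^2t^2/C^2$, so $T\le N^2$. The failure probability in Theorem~\ref{thm:cascade} is thus at most $6N^3e^{-\lambda}\le\beta$.

Outside the failure event, \eqref{eq:choice} and \eqref{eq:K} show that every answer has error at most
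\[
    A=120\big(\sqrt K\rho+K^{1/4}\nu\big)\le120\big(54^{1/2}+54^{1/4}\big)\frac tC\le\frac{1320\,t}{C}.
\]
By Lemma~\ref{lem:tree}, $\|\vv_k-\vm(\vx_k)\|\le17160\,\alpha/C\le\alpha/4$ in every executed iteration. Lemma~\ref{lem:descent} completes the proof.
\end{proof}

\begin{proof}[Proof of Corollaries~\ref{cor:main} and~\ref{cor:vr}]
If $\beta=\delta\le1/N$, then $\lambda\le6\log(1/\delta)$. With $d\ge\log(1/\delta)$, this gives $\rho=\mathcal O(\sqrt{d\log(1/\delta)}/(N\epsilon))$ and $\nu=\mathcal O(\log^2(1/\delta)/\sqrt N)$. Substitute these into \eqref{eq:alpha1} and \eqref{eq:alpha2}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:erm}]
The average in round $k$ has sensitivity $2b_k/N\le6b_k/n_1$, so the calculation of Appendix~\ref{app:privacy} with $j=1$ proves privacy. Here $\va_k-\vmu_k=\sigma_1\vz_k$. With probability at least $1-Te^{-\lambda}$, all these errors are at most $A_0\le42\sqrt K\rho$. The proof of Theorems~\ref{thm:main} and~\ref{thm:vr} now applies with $\nu=0$, using this bound in place of Theorem~\ref{thm:cascade}.
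\end{proof}

\section{Proof for Privacy Guarantee}\label{app:privacy}

A mechanism is $\gamma$-zCDP if, for neighboring inputs and every order $a>1$, the R\'enyi divergence of order $a$ between its output distributions is at most $\gamma a$. We use the following published facts.

\begin{Proposition}[Bun and Steinke \cite{bs}]\label{prop:zcdp}
\hfill
\begin{description}
\item[(i)] Adding $\mathcal N(0,\sigma^2\mI_d)$ to a function of Euclidean sensitivity $\Delta$ is $\Delta^2/(2\sigma^2)$-zCDP.
\item[(ii)] If the $k$-th mechanism in a sequence is $\gamma_k$-zCDP for every value of the earlier outputs, then the whole sequence is $\sum_k\gamma_k$-zCDP.
\item[(iii)] A $\gamma$-zCDP mechanism is $(\gamma+2\sqrt{\gamma\lambda},e^{-\lambda})$-DP for every $\lambda>0$.
\end{description}
\end{Proposition}

\begin{proof}[Proof of Lemma~\ref{lem:privacy}]
List the vectors $\vy_{k,j'}$ in the order in which they are generated. The vectors before $\vy_{k,j'}$ determine both $\vq_k$ and $\vy_{k,j'+1}$. Given them, $\vy_{k,j'}$ is Gaussian with mean $\Pi_{\cZ_{k,j'}}(\vy_{k,j'+1})$ and covariance $\sigma_{j'}^2\mI_d$.

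Change one record in $\cS_j$. For $j'\ne j$, this mean is unchanged. For $j'=j$, one segment of the Minkowski sum $\cZ_{k,j}$ changes. The old and new segments both lie in the ball of radius $e\,b_k/n_j$ about the origin. By Lemma~\ref{lem:sens}, the mean moves by at most $2e\,b_k/n_j\le6b_k/n_j$.

By Proposition~\ref{prop:zcdp}(i) and (ii), the transcript is $\gamma$-zCDP in the records of $\cS_j$, with
\[
    \gamma=\sum_{k<T}\frac{36\,b_k^2}{2n_j^2\sigma_j^2}\le\frac{\epsilon_j^2}{8\lambda}.
\]
Since $\epsilon_j\le1\le\lambda$, we have $\gamma+2\sqrt{\gamma\lambda}\le(1/8+1/\sqrt2)\,\epsilon_j\le\epsilon_j$. Part (iii) gives the first claim.

Each record belongs to at most one block, and $\epsilon_j\le\epsilon$ and $e^{-\lambda}\le\delta$. So $\omega$ is $(\epsilon,\delta)$-DP. The answers and the output $\hat\vx$ are functions of $\omega$, which gives the second claim.
\end{proof}

\begin{Remark}[Inexact projections]\label{rem:inexact}
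It suffices to compute each $\vp_{k,j}$ deterministically to within distance $b_k/(4n_j)$. The sensitivity is then at most $(2e+\frac12)b_k/n_j\le6b_k/n_j$. The right sides of \eqref{eq:level} and \eqref{eq:top} grow by at most $\zeta/4$, which the constant $10$ in Lemma~\ref{lem:noise} absorbs. So all results are unchanged.

In terms of the weights, the projection minimizes $\frac12\|\frac1{n_j}\sum_iw_i\vq_k(\xi_i)-\vy_{k,j+1}\|^2$. This function is convex and $(b_k^2/n_j)$-smooth, and the box of weights has squared diameter at most $6n_j$. By \eqref{eq:vi}, an objective gap of $u^2/2$ gives distance at most $u$ from the exact projection. Hence $\mathcal O(n_j^2)$ steps of projected gradient descent suffice. Since $T\le N^2$, DP-CGD uses $\mathrm{poly}(N,d)$ arithmetic operations and gradient evaluations.
\end{Remark}

\end{document}
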